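\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Lk}{\mathcal{L}_{k,p}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\tr}{trace}

\title{Sufficient Dimension Reduction with Arbitrary Covariates:\\ A Sharp Computational Threshold in the Number of Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that responses $Y\in\R^p$ depend on covariates $X$ through a $k$-dimensional reduction, so that $\E[Y|X]=\mu(f(X))$. The link $\mu$ is smooth and unknown, and $f$ is linear or lies in a reproducing kernel Hilbert space. We show that when the covariates have an arbitrary bounded distribution, the number of responses decides whether this model can be learned efficiently. If $p\ge k$, a single polynomial-time estimator attains the optimal dimension-free squared error $n^{-1/2}$ for an open dense set of links. For nondegenerate covariates, a semidefinite program then recovers a linear reduction. If $p<k$ and learning parity with noise is hard, the links that admit any polynomial-time estimator form a meager set. If $p\ge 2k+1$ and the noise is additive, we attain the minimax rate up to logarithms for generic links, with a sample size nearly linear in the number of covariates, and we also recover the conditional graphical model of Gaussian responses. No linearity condition is used. The main tool is a theorem on polynomial approximation with small relative error, which we derive from the Malgrange preparation theorem.
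\end{abstract}

\section{Introduction}

A sufficient dimension reduction (SDR) of covariates $X\in\R^q$ for responses $Y\in\R^p$ is a map $f$ into $\R^k$, with $k$ small, such that $Y$ depends on $X$ only through $f(X)$ \citep{Li1991}. The regression function then factors as
\begin{equation}\label{eq:model}
\E[Y|X]=\mu(f(X))
\end{equation}
for an unknown \emph{link} $\mu:\R^k\to\R^p$. Statistically, this removes the curse of dimensionality whatever the distribution of $X$. Computationally, fitting $\mu$ and $f$ together is a nonconvex problem. Inverse regression methods avoid the nonconvexity by assuming that $\E[X|f(X)]$ is linear in $f(X)$. This \emph{linearity condition} holds for elliptical distributions, but it typically fails for discrete, skewed or multimodal covariates.

\citet{TC2015} showed that for jointly Gaussian data with many responses, one convex program can fit both a linear SDR and a structured model for $Y|f(X)$. They asked for an extension to non-Gaussian data and to nonlinear reductions. In their setting the number of responses is a source of difficulty. We show that outside the Gaussian setting it is the quantity that makes SDR tractable, and we determine how many responses are needed.

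\subsection{Our Contributions}

We fix the link, and let the dimension and distribution of the covariates be arbitrary. There are three regimes.

\paragraph{At least $k$ responses.} We give an estimator that runs in polynomial time and is told neither $\mu$ nor $k$. It succeeds for every link that is \emph{finite} in the sense of singularity theory, and such links are open and dense when $p\ge k$. They need not be monotone or injective. The squared error decays as $n^{-1/2}$, with no dependence on the dimension beyond a polynomial in $\sup\|X\|$, so the result covers nonlinear reductions as well. If \eqref{eq:model} is misspecified, the estimator is within a factor $1+\delta$ of the best fit, for every fixed $\delta>0$ (Theorem~\ref{thm:oracle}). A semidefinite program converts the fitted regression function into an estimate of a linear reduction (Theorem~\ref{thm:subspace}).

\paragraph{Fewer than $k$ responses.} If learning parity with noise is hard, then a generic smooth link, in the sense of Baire category, admits no polynomial-time estimator. This holds even if the link is known and the noise is standard Gaussian. Thus the threshold $p=k$ is sharp (Theorem~\ref{thm:threshold}), which is our main result.

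\paragraph{At least $2k+1$ responses.} A generic link is now an embedding. If the noise is additive, with an unknown distribution, we attain in polynomial time the squared error $q/n+n^{-2s/(2s+k)}$, up to logarithms, for $C^s$ links. This is the minimax rate. One further ridge regression yields both the reduction and the conditional covariance of any number of Gaussian responses, and hence their conditional graphical model (Theorem~\ref{thm:fast}).

\medskip
The reason for the threshold is as follows. Approximating a smooth link to high accuracy requires polynomials of growing degree, and regression on these takes superpolynomial time. When $p\ge k$, however, the equation $\mu(z)=F$ typically has finitely many solutions, and a finite set is algebraic. We show that $\mu(z)-F$ can then be approximated with small \emph{relative} error by a polynomial in $z$ of \emph{fixed} degree, with coefficients that are smooth in $F$. So if a forecast $F$ is inaccurate, its residual is correlated with a polynomial in $X$ of fixed degree whose coefficients depend on the forecast. These functions form a linear space, and ridge regression can remove all such correlations. When $p<k$, the level sets of $\mu$ contain curves, and a parity function can be hidden along one of them.

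\subsection{Related Work}

Sliced inverse regression \citep{Li1991} attains optimal rates under the linearity condition and further assumptions \citep{Lin2021}. The methods of \citet{Xia2002}, \citet{LiDong2009} and \citet{MaZhu2012} dispense with that condition, but they solve nonconvex problems or smooth in all $q$ dimensions. \citet{Lee2013} develop a general theory of nonlinear SDR, and \citet{Dong2022} survey SDR with multivariate responses. Recent computational theory for multi-index models restricts the covariates, for example to be spherically symmetric \citep{LM2026} or log-concave \citep{DKM2026}.

For arbitrary covariates, the closest results concern $k=p=1$ and monotone links \citep{Kalai2004,KS2009,Kakade2011}. Under misspecification, \citet{Gollakota2023} obtain an approximation factor equal to the bi-Lipschitz distortion of the link; see also \citet{Hu2024}. These results need less smoothness than ours and have explicit constants. For the ReLU link, which is not finite, there is evidence that no constant factor is achievable \citep{DKMR2022}. Vector-valued extensions such as that of \citet{Bao2026} assume cyclic monotonicity. Polynomial kernel regression \citep{SSS2011} needs no shape constraint, but its cost is exponential in the degree of approximation. We are not aware of an earlier result that ties tractability to the comparison of $p$ with $k$.

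Several of our ingredients are borrowed. Our forecaster is a form of defensive forecasting \citep{VTS2005}. It uses a randomized solution of a variational inequality, as in \citet{FP2026}, and the second-order potential of \citet{Vovk2001} and \citet{AW2001}. The principle that a forecast is accurate once its residuals pass enough forecast-dependent tests appears in \citet{Kalai2004} and \citet{GH2023}. For monotone links the relevant test is $z-\mu^{-1}(F)$, as in \citet{KS2009}, and Proposition~\ref{prop:approx} supplies its replacement for finite links. Our semidefinite program is a moment relaxation \citep{Lasserre2001,Parrilo2003}, analyzed in the spirit of \citet{KKK2019}. Encoding a parity as an oscillating ridge function is standard \citep{SSS2017}.

\subsection{Notation}

A prime denotes the transpose or adjoint, $\|\cdot\|$ is the Hilbert norm of a vector or tensor, $\|\cdot\|_F$ is the Frobenius norm, and $\mathcal P_S$ is the projection onto a closed convex set $S$. The closed unit ball of $\R^k$ is $\B$. We write $\Lk$ for the Fr\'echet space of $C^\infty$ maps $\B\to\R^p$, with the topology given by the $C^r$ norms. A subset is \emph{meager} if it is a countable union of nowhere dense sets. We use the kernel $\kappa(F,\bar F)=(1+\|F-\bar F\|)e^{-\|F-\bar F\|}$ on $\R^p$. Its reproducing kernel Hilbert space (RKHS) $\mathbb H$ is the Sobolev space $H^{(p+3)/2}(\R^p)$, and $\|\kappa(F,\cdot)-\kappa(\bar F,\cdot)\|_{\mathbb H}\le\|F-\bar F\|$. Constants $C$ may change from line to line. They never depend on $n$, $q$, $R$, $f$ or the distribution of $X$.

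\section{Consistency in Polynomial Time}

We describe the estimators in Section~\ref{sec:setup} and the condition on the link in Section~\ref{sec:links}. The theorems are stated in Section~\ref{sec:results} and proved in the Appendix.

\subsection{Technical Setup}\label{sec:setup}

The covariates take values in a separable Hilbert space $\mathcal H$. The choice $\mathcal H=\R^q$ gives linear SDR. Replacing $X$ by its image under the feature map of a bounded kernel gives nonlinear SDR. We observe $n\ge3$ independent copies $(X_t,Y_t)$ of $(X,Y)$, and we assume that for known $R\ge1$ and $\rho>0$, almost surely,
\begin{equation}\label{eq:bounds}
\|X\|\le R,\qquad \E[\|Y\|^2\,|\,X]\le\rho^2 .
\end{equation}
A \emph{reduction} is a map $f(x)=(\ip{w_1}{x},\dots,\ip{w_k}{x})$ with $\|w_i\|\le1$ and $f(X)\in\B$ almost surely. The function $m(x)=\E[Y|X=x]$ takes values in $\D=\{F\in\R^p:\|F\|\le\rho\}$. We write $\Risk(\hat m)=\E\|\hat m(X)-m(X)\|^2$, where the expectation is over the estimator $\hat m$ and a fresh $X$.

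\paragraph{The forecaster.} Fix $\lambda>0$ and a continuous feature map $\varphi(x,F)$ with values in the unit ball of a Hilbert space $\mathcal K$. We process the observations in order and attach a forecast $F_t\in\D$ to each. With $\varphi_i=\varphi(X_i,F_i)$, let
\[
A_t=\lambda I+\sum_{i\le t}\varphi_i\varphi_i',\qquad B_t=\sum_{i\le t}\varphi_i(Y_i-F_i)',\qquad
G_t(x,F)=\frac{B_{t-1}'A_{t-1}^{-1}\varphi(x,F)}{1+\varphi(x,F)'A_{t-1}^{-1}\varphi(x,F)} .
\]
The numerator of $G_t$ is the ridge regression prediction of the residual that the forecast $F$ would leave at $x$. We repeatedly move the forecast in that direction:
\begin{equation}\label{eq:iter}
F_t^1(x)=0,\qquad F_t^{j+1}(x)=\mathcal P_{\D}\big[F_t^j(x)+n^{-1}G_t(x,F_t^j(x))\big].
\end{equation}
We set $F_t=F_t^j(X_t)$ for an independent uniform index $j\in\{1,\dots,n^2\}$. The estimator is
\begin{equation}\label{eq:mhat}
\hat m(x)=n^{-3}\sum_{t=1}^n\sum_{j=1}^{n^2}F_t^j(x).
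\end{equation}
The usual kernel formulas compute $\hat m(x)$ with a number of operations and kernel evaluations that is polynomial in $n$ and $p$. Our default choice is
\begin{equation}\label{eq:kernel}
\ip{\varphi(x,F)}{\varphi(\bar x,\bar F)}=\exp\big(R^{-2}\ip{x}{\bar x}-1\big)\,\kappa(F,\bar F),\qquad\lambda=\sqrt n .
\end{equation}

\paragraph{The semidefinite program.} Now let $\mathcal H=\R^q$ with $q>k$, and let $w_1,\dots,w_k$ be an orthonormal basis of a subspace $V$. Given $\hat m$, a fresh sample of size $n$, an integer $d\ge1$ and $\gamma>0$, define
\[
\mathbf K_{ij}=(1+\ip{X_i}{X_j})^{d-1}\kappa(\hat m(X_i),\hat m(X_j)),\qquad \mathbf M=n\gamma(\mathbf K+n\gamma I)^{-1}.
\]
We optimize over linear functionals $\Lambda$ on the polynomials of degree at most $2d$ in $a\in\R^q$:
\begin{equation}\label{eq:sdp}
\begin{aligned}
\min_\Lambda\quad&\Lambda\Big[\tfrac1n\textstyle\sum_{i,j}\mathbf M_{ij}\ip{a}{X_i}^d\ip{a}{X_j}^d\Big]\\
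\text{s.t.}\quad&\Lambda[h^2]\ge0\ \text{ if }\deg h\le d,\quad\Lambda[1]=\Lambda[\|a\|^2]=1,\quad\Lambda[\|a\|^{2d}]\le2,\quad k\Lambda[aa']\preceq I .
\end{aligned}
\end{equation}
The estimate of $\mathcal P_V$ is $\hat\Pi=k\hat\Lambda[aa']$, where $\hat\Lambda$ is any feasible point with value within $\gamma$ of the optimum. The program has size $q^{O(d)}$. For $d=1$ one can take $\hat\Pi$ to be the projection onto the $k$ lowest eigenvectors of $\sum_{i,j}\mathbf M_{ij}X_iX_j'$.

Identifying $V$ requires some variation of $X$ along $V^\perp$ when $f(X)$ is held fixed. Let $\tau_d$ be the largest number such that
\begin{equation}\label{eq:tau}
\E\big(\ip{P}{X^{\otimes d}}-L(X,f(X))\big)^2\ge\tau_d\|P_\perp\|^2,\qquad P_\perp=\mathcal P_{V^\perp}^{\otimes d}P,
\end{equation}
for all symmetric $d$-tensors $P$ and all polynomials $L(x,z)$ of degree less than $d$ in $x$ whose coefficients are bounded measurable functions of $z$. Thus $\tau_1$ is the least eigenvalue of $\E\,\mathrm{Cov}(X|f(X))$ on $V^\perp$. Section~\ref{sec:examples} shows that a small random perturbation of any distribution makes $\tau_d$ at least inverse polynomial in $q$. This quantity is used only for estimating $V$.

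\subsection{Conditions on the Link}\label{sec:links}

Extend $\mu\in\Lk$ smoothly to $\R^k$. For $a\in\B$, let $\mathcal E_a$ be the ring of germs of smooth functions at $a$, and let $\mm_a$ be the ideal of germs vanishing at $a$. Let $I_a$ be the ideal generated by the coordinates of $\mu-\mu(a)$.

\begin{definition}
The link $\mu$ is \emph{finite} if $\dim_\R\mathcal E_a/I_a<\infty$ for every $a\in\B$.
\end{definition}

In words, every solution of $\mu(z)=F$ has finite multiplicity. The condition does not depend on the extension. Every immersion is finite, and for $k=1$ a link is finite unless all of its derivatives vanish at some point.

\begin{proposition}\label{prop:generic}
If $p\ge k$, the finite links are open and dense in $\Lk$.
\end{proposition}

This is classical, and in fact the exceptions have infinite codimension \citep{Tougeron1972}. We include a short proof. The next statement is the key to our results.

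\begin{proposition}[Relative approximation]\label{prop:approx}
Let $\mu$ be finite and let $\eta>0$. There are an integer $D$ and maps $c_\alpha\in C_c^\infty(\R^p,\R^p)$ such that $u(z,F)=\sum_{|\alpha|\le D}z^\alpha c_\alpha(F)$ satisfies
\[
\|u(z,F)-(\mu(z)-F)\|\le\eta\,\|\mu(z)-F\|\qquad\text{for all }z\in\B,\ F\in\D .
\]
\end{proposition}

For estimating $V$ we use a related property. We say that $\mu$ has \emph{order} $d$ if every monomial of degree $d$ agrees on $\B$ with a function $\sum_{|\alpha|<d}z^\alpha c_\alpha(\mu(z))$, where $c_\alpha\in\mathbb H$. An \emph{embedding} is an injective map with injective derivative.

\begin{proposition}\label{prop:order}
A finite link has order $d$ for all sufficiently large $d$. A $C^s$ embedding, with $s\ge(p+3)/2$ an integer, has order $1$.
\end{proposition}

\subsection{High-Dimensional Results}\label{sec:results}

The first theorem assumes no model for the data.

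\begin{theorem}\label{thm:oracle}
Let $\hat m$ be the estimator \eqref{eq:mhat} with the choices \eqref{eq:kernel}. For every finite link $\mu\in\Lk$ and every $\delta>0$ there are constants $C$ and $D$, depending only on $(\mu,\rho,\delta)$, with the following property. For every distribution satisfying \eqref{eq:bounds}, every reduction $f$ and every $n$,
\[
\Risk(\hat m)\le(1+\delta)\,\E\|\mu(f(X))-m(X)\|^2+\frac{C R^{2D}}{\sqrt n}.
\]
\end{theorem}

For $q$ covariates in $[-1,1]$ we have $R=\sqrt q$, so an excess error $\epsilon$ costs time and samples polynomial in $q$ and $1/\epsilon$. The rate $n^{-1/2}$ cannot be improved, as one sees from linear regression with $X$ uniform on about $\sqrt n$ orthonormal vectors.

To state the converse, call an \emph{instance} of $\mu$ any distribution in which $X$ lies in the unit ball of $\R^q$ and $Y|X\sim N(\mu(f(X)),I_p)$ for a reduction $f$.

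\begin{definition}\label{def:tractable}
A link $\mu$ is \emph{tractable} if there is an integer $K$ such that, for every $q\ge2$, some randomized Boolean circuit of size at most $q^K$ has risk at most $1/q$ on every instance in dimension $q$. The circuit receives at most $q^K$ observations and a fresh $X$, with all numbers rounded to at most $q^K$ binary digits. It may depend on $\mu$ arbitrarily.
\end{definition}

We use the standard assumption on learning parity with noise (LPN); see \citet{BKW2003}. An example for the secret $\sigma\in\{0,1\}^N$ consists of a uniform $\xi\in\{0,1\}^N$ and the sign $(-1)^{\ip{\sigma}{\xi}}$, flipped with probability $1/4$. The assumption is that no family of randomized circuits of polynomial size, given such examples, predicts $(-1)^{\ip{\sigma}{\xi}}$ at a fresh $\xi$ with probability $0.9$ for all $\sigma$ and all large $N$.

\begin{theorem}[The threshold]\label{thm:threshold}
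Let $k,p\ge1$.
\begin{enumerate}
\item If $p\ge k$, the tractable links contain an open dense subset of $\Lk$.
\item If $p<k$, then under the LPN assumption the tractable links form a meager subset of $\Lk$.
\end{enumerate}
\end{theorem}

``Meager'' cannot be replaced by ``nowhere dense'', since polynomial links are tractable by kernel regression. Although tractability is defined through prediction, the second part also rules out computing approximately sufficient reductions. Indeed, if $m(X)$ were close to a Lipschitz function of a bounded estimate $\hat f(X)$ of fixed dimension, histogram regression on $\hat f(X)$ would give an efficient predictor.

We now turn to the reduction itself.

\begin{theorem}\label{thm:subspace}
Let $m=\mu\circ f$, where $\mu$ has order $d$ and $d$ is a power of two. Suppose that
\[
R^{2d-2}\Risk(\hat m)+R^{2d}\,\frac{\log n}{n}\le C_0\gamma .
\]
Then with probability at least $0.98$ the program \eqref{eq:sdp} gives
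\[
\|\hat\Pi-\mathcal P_V\|_F^2\le C(\gamma/\tau_d)^{1/d},
\]
where $C$ depends only on $(\mu,d,C_0)$.
\end{theorem}

With Theorem~\ref{thm:oracle} and Proposition~\ref{prop:order}, this recovers $V$ to accuracy $\epsilon$ in time polynomial in $q$, $R$, $1/\tau_d$ and $1/\epsilon$, for every finite link. The degree of the polynomial depends on the link.

The last theorem removes that dependence, using more responses and a model for their conditional distribution. Let $Y^0$ consist of the first $p_0$ responses, and use the same superscript for the corresponding parts of the link and the noise. By Whitney's theorem, embeddings are open and dense among $C^s$ maps $\B\to\R^{p_0}$ when $p_0\ge2k+1$ \citep[Chapter~2]{Hirsch1976}.

\begin{theorem}\label{thm:fast}
Let $X\in\R^q$ with $R^2\le q$, and let $Y=\mu(f(X))+\varepsilon$. Suppose that $\varepsilon$ is centered, is independent of $X$ and has finite moments of all orders, and that $\mu^0$ is a $C^s$ embedding for an integer $s\ge2$. Put
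\[
r_n=\frac{q\log n}{n}+\Big(\frac{\log n}{n}\Big)^{2s/(2s+k)} .
\]
\begin{enumerate}
\item The polynomial-time estimator $\hat m^0$ of $\E[Y^0|X]$ defined in Appendix~\ref{app:fast} has $\Risk(\hat m^0)\le Cr_n$. It uses $k$, $s$, $R$ and two tuning constants that need only be sufficiently large.
\item Suppose also that $s\ge(p_0+3)/2$ and that the $w_i$ are orthonormal. Apply \eqref{eq:sdp} to $\hat m^0$ with $d=1$ and $\gamma=r_n$. With probability at least $0.98$, $\|\hat\Pi-\mathcal P_V\|_F^2\le Cr_n/\tau_1$.
\item Suppose in addition that $\varepsilon\sim N(0,\Sigma)$, that $\log p\le n$, and that $\Sigma_{jj}\le M$ and $\|\mu_j\|_{C^s}\le M$ for all $j\le p$. Let $\hat\Sigma=\sum_{i,l}\mathbf M_{il}Y_iY_l'/\tr(\mathbf M)$. With probability at least $0.98$,
\[
\max_{j,j'}|\hat\Sigma_{jj'}-\Sigma_{jj'}|\le C\Big(\sqrt{\frac{\log(2p)}{n}}+r_n\Big).
\]
\end{enumerate}
The constants depend only on $\mu^0$, $s$, $M$, the law of $\varepsilon^0$ and the tuning constants. They are uniform over a $C^s$ neighborhood of $\mu^0$.
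\end{theorem}

Both terms of $r_n$ are necessary in part 1, up to logarithms, even with unlimited computation. The first is the rate for linear regression, and the second is the rate when $f$ is known \citep{Stone1982}.

Part 3 yields the conditional graphical model. If the columns of $\Sigma^{-1}$ have $\ell_1$ norm at most $M_1$, the linear program of \citet{CLL2011} turns an entrywise bound $\epsilon$ on $\hat\Sigma-\Sigma$ into an entrywise bound $4M_1^2\epsilon$ for estimating $\Sigma^{-1}$. Thresholding recovers the signed graph if all nonzero entries exceed twice this bound in magnitude. When $q\log n\le\sqrt n$, the requirement is of the same order as if $\mu$ and $f$ were known.

\section{Examples}\label{sec:examples}

\paragraph{Gaussian responses and nonlinear reductions.} Let $Y|X\sim N(\mu(f(X)),\Sigma)$, with $\mu$ finite and the coordinates of $f$ in an RKHS. Comparing this distribution with $N(\hat m(X),\Sigma)$ bounds the expected conditional mutual information of $Y$ and $X$ given $\hat m(X)$ by $\Risk(\hat m)/(2\lambda_{\min}(\Sigma))$. So $\hat m(X)$ is a nonlinear reduction that loses only $O(n^{-1/2})$ information.

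\paragraph{Binary responses.} Let $Y|X$ be an Ising model with arbitrary fixed couplings and external fields $\theta(f(X))\in\R^p$. The mean of $Y$ is a diffeomorphic image of the fields. Hence the link is finite whenever $\theta$ is, and $m(X)$ is a sufficient reduction. Theorem~\ref{thm:oracle} learns it without evaluating a partition function.

\paragraph{Multilayer links.} A composition of finite germs is finite. Thus a link is finite if it alternates injective affine maps with a coordinatewise smooth activation that has a nonzero derivative of some order at every point. The activation need not be monotone.

\paragraph{Perturbed covariates.} Let $X=X_0+\xi$, where $X_0$ is arbitrary and $\xi$ is independent and uniform on the ball of radius $r$. We claim that $\tau_d\ge c_d(r^2/q^3)^d$ with $c_d>0$. Let $h$ be the difference that is squared in \eqref{eq:tau}, let $\omega(\xi)=(1-\|\xi\|^2/r^2)^d$, and let $\partial=\ip{P_\perp}{\nabla^{\otimes d}}$. Integrating by parts along $V^\perp$, which leaves $f(X)$ fixed, gives $|\E[h\,\partial\omega]|=d!\,\|P_\perp\|^2\,\E\omega$. Up to factors depending on $d$, we have $\E\omega\ge q^{-d}$ and $|\partial\omega|\le r^{-d}q^{d/2}\|P_\perp\|$. The claim follows from the Cauchy--Schwarz inequality.

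\section{Further Directions}

Our constants come from compactness arguments and may be very large. The theorems locate the boundary of polynomial time, but they do not yet give a practical procedure. It would be useful to bound the constants in terms of $k$ and the geometry of the link. The hardness result uses highly degenerate covariates, and we do not know whether the threshold persists under a lower bound on $\tau_d$, or when genericity is understood in a measure-theoretic sense. Finally, the smallest sample size at which polynomial-time estimation is possible remains open for $k\le p\le2k$.

\newpage
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:oracle}}

The proof has three steps.
\begin{enumerate}
\item We prove the properties of finite links stated in Section~\ref{sec:links}.
\item We show that the error of the forecaster is nearly uncorrelated with every function in the RKHS of $\varphi$. This step does not involve the link.
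\item We apply this to the function of Proposition~\ref{prop:approx}, whose correlation with the error controls the excess risk.
\end{enumerate}

\subsubsection{Finite Links}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
For $r\ge1$ we claim that
\begin{equation}\label{eq:jet}
\dim\mathcal E_a/I_a\le r\iff\dim\mathcal E_a/(I_a+\mm_a^{r+1})\le r,
\end{equation}
and that either side implies $\mm_a^r\subseteq I_a$. The forward implication is clear. For the converse, the chain $I_a+\mm_a\supseteq\dots\supseteq I_a+\mm_a^{r+1}$ starts in codimension one, so two consecutive terms are equal. Thus $\mm_a^j\subseteq I_a+\mm_a^{j+1}$ for some $j\le r$. Since $\mm_a^j$ is finitely generated, Nakayama's lemma gives $\mm_a^j\subseteq I_a$, which proves the claim.

The right side of \eqref{eq:jet} is a lower bound on the rank of a matrix of Taylor coefficients of $\mu$ at $a$. It is therefore an open condition on the derivatives of order at most $r$. If $\mu$ is finite, compactness gives one $r$ that works for all $a\in\B$, and this $r$ works on a $C^r$ neighborhood of $\mu$. So the finite links are open.

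Polynomial maps are dense in $\Lk$. Given one, say $Q$, take $N>\deg Q$ and $\epsilon\ne0$, and let
\[
\mu(z)=Q(z)+\epsilon(z_1^N,\dots,z_k^N,0,\dots,0).
\]
This uses $p\ge k$. Modulo $I_a$, each $z_i^N$ equals a polynomial of degree less than $N$. So the $N^k$ monomials with all exponents below $N$ span $\mathcal E_a/(I_a+\mm_a^{r+1})$ for every $r$. By \eqref{eq:jet} with $r=N^k$, the link $\mu$ is finite. Letting $\epsilon\to0$ proves density.
\end{proof}

Now fix a finite link $\mu$. We use the Malgrange preparation theorem in the following form \citep[Chapter~IV, Section~3]{GG1973}.
\begin{quote}
\emph{If $g_1,\dots,g_r\in\mathcal E_a$ span $\mathcal E_a/I_a$ over $\R$, then every $g\in\mathcal E_a$ equals $\sum_i(c_i\circ\mu)\,g_i$ for some smooth germs $c_i$ at $\mu(a)$.}
\end{quote}
Let $\mathcal R$ be the ring of functions $w(z,F)$ that are polynomials in $z$ with coefficients in $C^\infty(\R^p)$. Since $\mm_a^r\subseteq I_a$, we can take the $g_i$ to be monomials. Hence
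\begin{equation}\label{eq:malgrange}
\text{for every $g\in\mathcal E_a$ there is $G\in\mathcal R$ with $g(z)=G(z,\mu(z))$ near $a$.}
\end{equation}
The inclusion $\mm_a^r\subseteq I_a$ also shows that $a$ is isolated in its level set. So each fiber $\{z\in\B:\mu(z)=F_0\}$ is finite. By compactness, any neighborhood of this fiber contains all $z\in\B$ with $\mu(z)$ sufficiently close to $F_0$.

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Let $\mathcal I$ be the ideal of all $w\in\mathcal R$ with $w(z,\mu(z))=0$ for every $z\in\B$. We first show that near any point $(z_0,F_0)$ of $\B\times\D$, the map $\mu(z)-F$ is a finite combination of elements of $\mathcal I$ with continuous $\R^p$-valued coefficients.

Let $a\ne z_0$ be a point of the fiber over $F_0$. Choose an affine function $l$ with $l(a)=0$ and $l(z_0)=1$. For some $r$ we have $l^r\in I_a$. By \eqref{eq:malgrange} there is $G\in\mathcal R^p$ with $l(z)^r=\ip{\mu(z)-F_0}{G(z,\mu(z))}$ near $a$. The function
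\[
v_a(z,F)=l(z)^r-\ip{F-F_0}{G(z,F)}
\]
lies in $\mathcal R$, vanishes on the graph of $\mu$ near $a$, and equals $1$ at $(z_0,F_0)$. Put $v=\chi(F)\prod_av_a$, with the product over all such $a$. Here $\chi$ is a smooth cutoff, equal to $1$ near $F_0$, whose support we take sufficiently small.

\emph{Case 1: $\mu(z_0)\ne F_0$.} The product covers the whole fiber, so $v\in\mathcal I$. Since $v(z_0,F_0)=1$, the quotient $(\mu(z)-F)/v$ is continuous near $(z_0,F_0)$, as required.

\emph{Case 2: $\mu(z_0)=F_0$.} By Taylor's theorem and \eqref{eq:malgrange}, there are $G_1,\dots,G_k\in\mathcal R^p$ such that $\mu(z)=F_0+\sum_j(z-z_0)_jG_j(z,\mu(z))$ near $z_0$. Define
\[
w(z,F)=v(z,F)\Big(F_0-F+\sum_j(z-z_0)_jG_j(z,F)\Big).
\]
The second factor vanishes on the graph near $z_0$, and the first vanishes on the graph near the rest of the fiber. So the coordinates of $w$ lie in $\mathcal I$. Also $\partial_Fw(z_0,F_0)=-I$. Since $w(z,\mu(z))=0$,
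\[
w(z,F)=S(z,F)(\mu(z)-F),\qquad S(z,F)=-\int_0^1\partial_Fw\big(z,\mu(z)+t(F-\mu(z))\big)\,dt .
\]
The matrix $S$ is continuous and $S(z_0,F_0)=I$. Hence $\mu(z)-F=S^{-1}w$ near $(z_0,F_0)$, as required.

A partition of unity on the compact set $\B\times\D$ now gives
\[
\mu(z)-F=\sum_{j=1}^J h_j(z,F)\,w_j(z,F),
\]
with $w_j\in\mathcal I$ and continuous $h_j:\B\times\D\to\R^p$. Each $w_j$ is smooth and vanishes on the graph, so $|w_j(z,F)|\le L\|\mu(z)-F\|$ on $\B\times\D$ for some $L$. By the Weierstrass theorem, choose polynomial maps $\tilde h_j$ that are uniformly within $\eta/(JL)$ of $h_j$. Then $u=\sum_j\tilde h_jw_j$ lies in $\mathcal R^p$ and satisfies the stated inequality. Multiplying by a cutoff in $F$ that equals $1$ on $\D$ makes its coefficients compactly supported.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
By the preparation theorem, $\mathcal E_a$ is a finitely generated module over the smooth germs at $\mu(a)$. The Cayley--Hamilton theorem, applied to multiplication by $z_j$, shows that near $a$ the coordinate $z_j$ is a root of a monic polynomial whose coefficients are smooth functions of $\mu(z)$. Multiplying these polynomials over the fiber of $F_0$ gives one that is valid for all $z\in\B$ with $\mu(z)$ near $F_0$.

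Cover $\mu(\B)$ by finitely many such neighborhoods. Multiply the polynomials by powers of $z_j$ so that they have a common degree $d_0$, and combine them with a smooth partition of unity in $F$. We obtain $z_j^{d_0}=\sum_{i<d_0}c_{ij}(\mu(z))z_j^i$ on $\B$, with $c_{ij}\in C_c^\infty(\R^p)$. Every monomial of degree $d\ge kd_0$ is divisible by some $z_j^{d_0}$, so $\mu$ has order $d$.

A $C^s$ embedding has $C^s$ local left inverses. Since it is a homeomorphism onto its compact image, a partition of unity combines them into $\nu\in C_c^s(\R^p,\R^k)$ with $\nu(\mu(z))=z$ on $\B$. The coordinates of $\nu$ lie in $\mathbb H$ when $s\ge(p+3)/2$.
\end{proof}

\subsubsection{The Forecaster}

Let $\Delta=\min\{n/\lambda,\ \dim(\mathcal K)\log(1+n/\lambda)\}$. In what follows, $(X,F)$ denotes $(X_t,F_t)$ for an independent uniform index $t\in\{1,\dots,n\}$, and $e=m(X)-F$.

\begin{proposition}\label{prop:forecast}
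We have $\Risk(\hat m)\le\E\|e\|^2$. For every fixed linear map $U:\R^p\to\mathcal K$ and every $\theta>0$, the vector $u=U'\varphi(X,F)$ satisfies
\[
\E\ip{e}{u}\le\theta\Big(\E\|u\|^2+\frac{\lambda\|U\|_F^2}{n}\Big)+\frac{2\rho^2(1+\Delta)}{\theta n}.
\]
\end{proposition}

\begin{proof}
The functions $F_t^j(\cdot)$ depend only on the rounds before $t$, and $X_t$ is independent of those rounds. So the first claim is Jensen's inequality.

Let $\Psi_t=\tr(B_t'A_t^{-1}B_t)$. Write $g=B_{t-1}'A_{t-1}^{-1}\varphi_t$, $\ell_t=\varphi_t'A_{t-1}^{-1}\varphi_t$ and $y=Y_t-F_t$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:potential}
\Psi_t-\Psi_{t-1}=\frac{2\ip{g}{y}+\ell_t\|y\|^2-\|g\|^2}{1+\ell_t}\le2\ip{G_t(X_t,F_t)}{y}+\|y\|^2\log(1+\ell_t).
\end{equation}
At any $(x,F)$, with $\ell=\varphi'A_{t-1}^{-1}\varphi$, the Cauchy--Schwarz inequality gives $\|G_t\|^2\le\Psi_{t-1}\ell/(1+\ell)^2\le\Psi_{t-1}/4$. Abbreviate $F^j=F_t^j(x)$. Since projection is nonexpansive and $m(x)\in\D$,
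\[
\|F^{j+1}-m(x)\|^2\le\|F^j-m(x)\|^2-\frac2n\ip{G_t(x,F^j)}{m(x)-F^j}+\frac{\Psi_{t-1}}{4n^2}.
\]
Summing over $j\le n^2$ yields
\begin{equation}\label{eq:evi}
\frac{2}{n^2}\sum_{j=1}^{n^2}\ip{G_t(x,F^j)}{m(x)-F^j}\le\frac{\rho^2}{n}+\frac{\Psi_{t-1}}{4n}.
\end{equation}
Given $X_t$, $F_t$ and the earlier rounds, the vector $y$ has mean $m(X_t)-F_t$ and second moment at most $4\rho^2$. Therefore \eqref{eq:potential} and \eqref{eq:evi} give
\[
\E\Psi_t\le\Big(1+\frac1{4n}\Big)\E\Psi_{t-1}+\frac{\rho^2}{n}+4\rho^2\,\E\log(1+\ell_t).
\]
We have $\sum_t\log(1+\ell_t)=\log\det(A_n/\lambda)\le\Delta$, because $\ell_t\le1/\lambda$ and $A_n\preceq(\lambda+n)I$. Hence $\E\Psi_n\le e^{1/4}\rho^2(1+4\Delta)\le8\rho^2(1+\Delta)$. Finally,
\[
\sum_t\ip{Y_t-F_t}{U'\varphi_t}=\tr(U'B_n)\le\theta\tr(U'A_nU)+\frac{\Psi_n}{4\theta},
\]
and $\tr(U'A_nU)=\lambda\|U\|_F^2+\sum_t\|U'\varphi_t\|^2$. Take expectations and divide by $n$.
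\end{proof}

\subsubsection{From Relative Approximation to the Risk Bound}

Choose $\eta\in(0,1)$ with $(1-2\eta^2)^{-1}=1+\delta$, and take $u$ and $D$ from Proposition~\ref{prop:approx}. Expanding the exponential in \eqref{eq:kernel} shows that $f(x)^\alpha$ has squared norm at most $3\,|\alpha|!\,R^{2|\alpha|}$ in the RKHS of the first factor. The coordinates of $c_\alpha$ lie in $\mathbb H$. So $u(f(x),F)=U'\varphi(x,F)$ for some $U$ with $\|U\|_F^2\le CR^{2D}$.

Put $b=\mu(f(X))-F$ and $u=u(f(X),F)$. Then $\|u-b\|\le\eta\|b\|$ and $\|u\|\le2\|b\|$, so
\[
\|e\|^2-\|e-b\|^2=2\ip{e}{b}-\|b\|^2\le2\ip{e}{u}+2\eta^2\|e\|^2-\tfrac12\|b\|^2 .
\]
Proposition~\ref{prop:forecast}, with $\theta=1/16$, $\lambda=\sqrt n$ and $\Delta\le\sqrt n$, gives $2\E\ip{e}{u}\le\frac12\E\|b\|^2+CR^{2D}/\sqrt n$. The terms in $\E\|b\|^2$ cancel. Since $e-b=m(X)-\mu(f(X))$, we obtain
\[
(1-2\eta^2)\,\E\|e\|^2\le\E\|m(X)-\mu(f(X))\|^2+CR^{2D}/\sqrt n ,
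\]
which proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

\subsubsection{At Least $k$ Responses}

By Proposition~\ref{prop:generic}, it suffices to show that finite links are tractable. This follows from Theorem~\ref{thm:oracle} with $n$ a power of two of order $q^2$, once we account for finite precision.

Round the data to a sufficiently large polynomial number of digits. The rounded data satisfy \eqref{eq:bounds} with constant $R$ and $\rho$. Their regression function is exponentially close to $\mu\circ\bar f$, where $\bar f$ is a slightly shrunken copy of $f$, and Theorem~\ref{thm:oracle} absorbs this misspecification. Next, compute each step of \eqref{eq:iter} to accuracy $n^{-3}$ within $\D$. This takes polynomial time, since the linear systems have condition number at most $1+\sqrt n$. It adds $O(n^{-2})$ to the right side of \eqref{eq:evi}, which is the only place where the update rule is used.

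\subsubsection{Fewer Than $k$ Responses}

Let $\mathcal T_K$ be the set of links that are tractable with exponent $K$. It suffices to show that every nonempty open set $O\subseteq\Lk$ has a nonempty open subset disjoint from $\mathcal T_K$.

\emph{A polynomial curve close to a level set.} Adding a small linear map to an element of $O$, choose $\mu_0\in O$ whose derivative at $0$ has rank $p$. Choose $r$ such that $O$ contains a $C^r$ neighborhood of $\mu_0$. Put $J=2r+1$ and $F_0=\mu_0(0)$. Since $p<k$, the implicit function theorem gives a smooth curve through $0$, with unit initial velocity $v$, on which $\mu_0=F_0$. Parameterize it by $t=\ip{v}{z}$, and let $c(t)=\sum_{j=1}^Jc_jt^j$ be its Taylor polynomial of degree $J$. Then
\[
\ip{v}{c(t)}=t,\qquad\mu_0(c(t))=F_0+O(|t|^{J+1}).
\]

\emph{The link.} Fix a smooth function $\psi$ supported in $(-\frac12,\frac12)$ with $\psi(0)=1$. For large $N$, put $\epsilon=N^{-J}$ and
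\[
\mu_N(z)=\mu_0(z)+\sum_{l=0}^N\psi\big(N^2\ip{v}{z}-l\big)\Big[F_0+(-1)^l\epsilon\mathbf e_1-\mu_0\big(c(l/N^2)\big)\Big],
\]
where $\mathbf e_1$ is the first basis vector of $\R^p$. The brackets are $O(N^{-J})$ and the summands have disjoint supports. Hence $\|\mu_N-\mu_0\|_{C^r}=O(N^{2r-J})\to0$. So for large $N$ the open set
\[
O_N=\{\mu\in O:\ \|\mu-\mu_N\|_{C^0}<2^{-N}\}
\]
is nonempty. By construction, $\mu_N(c(l/N^2))=F_0+(-1)^l\epsilon\mathbf e_1$ for $0\le l\le N$.

\emph{The instance.} For a secret $\sigma$ and a uniform $\xi$ in $\{0,1\}^N$, let
\[
X=\bigoplus_{j=1}^J(\xi/N)^{\otimes j},\qquad w_i=\bigoplus_{j=1}^J(c_j)_i\,(\sigma/N)^{\otimes j},
\]
padded with zeros to dimension $q=N^{2J+1}$. These vectors have norm $O(N^{-1/2})$, and $f(X)=c(\ip{\sigma}{\xi}/N^2)$ lies in $\B$. Writing $\chi=(-1)^{\ip{\sigma}{\xi}}$, we have
\[
\mu_N(f(X))=F_0+\epsilon\chi\mathbf e_1 .
\]

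\emph{Simulating observations.} Let $(\xi,b)$ be an LPN example, so that $\E[b|\xi]=\chi/2$. The vector $X$ is computed from $\xi$ alone. Draw an independent $a$ distributed as $|N(\epsilon,1)|$. Then draw a sign $\varsigma$ with conditional mean $b\min\{1,2\tanh(\epsilon a)\}$.

The absolute value of an $N(\epsilon\chi,1)$ variable has the same law as $a$, and given that value its sign has mean $\chi\tanh(\epsilon a)$. So, given $\xi$, the law of $\varsigma a$ is within total variation distance $\Pr(a>1/(2\epsilon))\le2^{-N}$ of $N(\epsilon\chi,1)$. Append $p-1$ independent standard normal coordinates and add $F_0$. For every $\mu\in O_N$, the resulting pair is within total variation distance $O(2^{-N})$ of an observation from the above instance of $\mu$. A circuit of size polynomial in $N$, with enough digits of $F_0$ built in, produces the rounded observation with a further error $O(2^{-N})$.

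\emph{Conclusion.} Suppose that $O_N$ contains some $\mu\in\mathcal T_K$. Run its circuit on the simulated observations and on the covariate computed from a fresh $\xi$. The total simulation error is $O(q^K2^{-N})=o(1)$. On true observations the risk is at most $1/q=\epsilon^2/N$. By Markov's inequality, the prediction is within $\epsilon/2+2^{-N}$ of $F_0+\epsilon\chi\mathbf e_1$ with probability $1-o(1)$, uniformly in $\sigma$. Its first coordinate then reveals $\chi$.

The resulting circuit has size polynomial in $N$. By the LPN assumption, such a circuit cannot exist for all large $N$. Hence some nonempty $O_N$ is disjoint from $\mathcal T_K$.\qed

\subsection{Proof of Theorem~\ref{thm:subspace}}

Let $\mathbb G$ be the RKHS of the kernel $(1+\ip{x}{\bar x})^{d-1}\kappa(F,\bar F)$. Its elements are polynomials of degree less than $d$ in $x$ with coefficients in $\mathbb H$. The optimal value of ridge regression is
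\begin{equation}\label{eq:ridge}
\frac1n\,y'\mathbf My=\min_{g\in\mathbb G}\ \frac1n\sum_i\big(y_i-g(X_i,\hat m(X_i))\big)^2+\gamma\|g\|_{\mathbb G}^2,\qquad y\in\R^n .
\end{equation}
Let $Q(P)$ be this value at $y_i=\ip{P}{X_i^{\otimes d}}$. It is a quadratic form in $P$, and the objective of \eqref{eq:sdp} is $\Lambda[Q(a^{\otimes d})]$.

We work on two events, each of probability at least $0.99$. First, $g(x,\cdot)$ is Lipschitz with constant $CR^{d-1}\|g\|_{\mathbb G}$. So Markov's inequality for $\sum_i\|\hat m(X_i)-m(X_i)\|^2$ gives
\begin{equation}\label{eq:swap}
\frac1n\sum_i\big(g(X_i,\hat m(X_i))-g(X_i,m(X_i))\big)^2\le C\gamma\|g\|_{\mathbb G}^2\qquad\text{for all }g\in\mathbb G.
\end{equation}
Second, if $\phi_i$ are independent copies of a random element $\phi$ of a separable Hilbert space with $\|\phi\|^2\le b$, then with probability at least $0.99$
\begin{equation}\label{eq:cov}
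\E[\phi\phi']\preceq\frac2n\sum_i\phi_i\phi_i'+C\,\frac{b\log n}{n}\,I
\end{equation}
\citep[Lemma~3.6]{Rudi2013}. We apply this to the pair consisting of $X^{\otimes d}$ and the evaluation functional of $\mathbb G$ at $(X,m(X))$, with $b=CR^{2d}$.

\emph{Upper bound on the optimum.} For a unit vector $a\in V$, the function $\ip{a}{X}^d$ is a form of degree $d$ in $f(X)$ with bounded coefficients. Since $\mu$ has order $d$, it equals $g(X,m(X))$ for some $g$ with $\|g\|_{\mathbb G}\le C$. By \eqref{eq:ridge} and \eqref{eq:swap}, $Q(a^{\otimes d})\le C\gamma$. Integration over the unit sphere of $V$ is feasible for \eqref{eq:sdp}. Hence $\hat\Lambda[Q(a^{\otimes d})]\le C\gamma$.

\emph{Lower bound on the objective.} Since $m(X)$ is a function of $f(X)$, the function $g(X,m(X))$ is admissible in \eqref{eq:tau}. Applying \eqref{eq:tau}, \eqref{eq:cov} and \eqref{eq:swap} in turn, we get for all symmetric $P$ and all $g$
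\[
\tau_d\|P_\perp\|^2\le\frac4n\sum_i\big(\ip{P}{X_i^{\otimes d}}-g(X_i,\hat m(X_i))\big)^2+C\gamma\big(\|g\|_{\mathbb G}^2+\|P\|^2\big).
\]
Take $g$ to be the minimizer in \eqref{eq:ridge}. It follows that $CQ(P)+C\gamma\|P\|^2-\tau_d\|P_\perp\|^2$ is a positive semidefinite quadratic form, and hence a sum of squares of linear forms in $P$. Substituting $P=a^{\otimes d}$ gives a sum of squares of polynomials of degree $d$, on which $\hat\Lambda$ is nonnegative. With $a_\perp=\mathcal P_{V^\perp}a$, we conclude that
\[
\tau_d\,\hat\Lambda[\|a_\perp\|^{2d}]\le C\gamma .
\]

\emph{Conclusion.} The constraints imply $\hat\Lambda[h]^2\le\hat\Lambda[h^2]$ whenever $\deg h\le d$. As $d$ is a power of two, repeated use of this inequality gives $\hat\Lambda[\|a_\perp\|^2]\le(C\gamma/\tau_d)^{1/d}$. Finally, $0\preceq\hat\Pi\preceq I$ and $\tr\hat\Pi=k$, so
\[
\|\hat\Pi-\mathcal P_V\|_F^2\le2k-2\tr(\hat\Pi\mathcal P_V)=2k\,\hat\Lambda[\|a_\perp\|^2].
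\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

The idea is to forecast polynomials of the responses along with the responses themselves. Some polynomial statistic has a strongly monotone conditional mean, and this allows us to use a test function that is linear in $X$.

\subsubsection{The Estimator}

The tuning constants are an integer $D$ and a radius $\rho$. Let $\tilde Y\in\R^{\tilde p}$ list the monomials of degree at most $D$ in $Y^0$, and let $\rho$ be large enough that $\E[\|\tilde Y\|^2|X]\le\rho^2$. Let $\mathcal G$ be the finite set of $k\times\tilde p$ integer matrices with entries in $[-D,D]$. With $b=D\rho\sqrt{\tilde p}$, we have $\Gamma F\in[-b,b]^k$ for all $\Gamma\in\mathcal G$ and $\|F\|\le\rho$. Put $J=\lceil(n/\log n)^{1/(2s+k)}\rceil$.

Let $\varphi(x,F)$ list the coordinates of $x/R$, the coordinates of $F$, and the functions
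\[
\cos\frac{\pi\ip{\omega}{\Gamma F}}{2b},\qquad\sin\frac{\pi\ip{\omega}{\Gamma F}}{2b}\qquad(\Gamma\in\mathcal G,\ \omega\in\{-J,\dots,J\}^k),
\]
all divided by $(1+\rho^2+|\mathcal G|(2J+1)^k)^{1/2}$. Run the forecaster on the responses $\tilde Y$ with this feature map and $\lambda=n^{-2}$. The estimator $\hat m^0$ consists of the coordinates of the output that correspond to monomials of degree one.

\subsubsection{A Monotone Statistic}

Extend $\mu^0$ to a compactly supported $C^s$ map on $\R^k$, using a bounded linear extension operator.

\begin{lemma}\label{lem:monotone}
There are a polynomial map $T:\R^{p_0}\to\R^k$ with integer coefficients and a $C^s$ diffeomorphism $h$ of $\R^k$ such that $h(z)=\E\,T(\mu^0(z)+\varepsilon^0)$ for $z\in\B$, and
\[
\ip{h(z)-h(\zeta)}{z-\zeta}\ge\|z-\zeta\|^2\qquad\text{for all }z,\zeta\in\R^k .
\]
\end{lemma}

\begin{proof}
The map $\mu^0$ is an embedding on a slightly larger closed ball $\B_1$. As in the proof of Proposition~\ref{prop:order}, it has a left inverse $\nu\in C_c^s$ there. Polynomials are $C^1$ dense on a ball containing $\mu^0(\B_1)$. So there is a polynomial map $P$ such that $P\circ\mu^0$ is arbitrarily close to the identity in $C^1(\B_1)$.

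The operator $T\mapsto\E\,T(\cdot+\varepsilon^0)$ changes each monomial by terms of lower degree. It is therefore a linear bijection on the polynomials of any bounded degree. Take the preimage of $P$ and perturb its coefficients to be rational. This gives $T_0$ such that $h_0(z)=\E\,T_0(\mu^0(z)+\varepsilon^0)$ is arbitrarily close to the identity in $C^1(\B_1)$.

Fix in advance a cutoff $\chi$ that equals $1$ on $\B$ and is supported in the interior of $\B_1$. We may assume that $\chi\cdot(h_0-\mathrm{id})$ is $\frac12$-Lipschitz. Then $h_1=\mathrm{id}+\chi\cdot(h_0-\mathrm{id})$ is a $C^s$ diffeomorphism of $\R^k$, it agrees with $h_0$ on $\B$, and it satisfies the stated inequality with a factor $\frac12$. Multiply $T_0$ and $h_1$ by an integer that is at least $2$ and clears the denominators.
\end{proof}

\subsubsection{The Regression Function}

We may assume $q\le n$, since the risk is at most $4\rho^2$. Let $D$ be at least the degree of $T$ and the magnitude of each of its coefficients. Then $T(Y^0)=\Gamma\tilde Y$ for some $\Gamma\in\mathcal G$. By independence of the noise, $\E[\tilde Y|X]=\tilde\mu(f(X))$, where $\tilde\mu$ is a polynomial in $\mu^0$. Thus $\tilde\mu$ is $C^s$ and $L$-Lipschitz on $\R^k$ for some $L$, and $\Gamma\tilde\mu=h$ on $\B$.

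For $z\in\B$ and $\|F\|\le\rho$, put
\[
e=\tilde\mu(z)-F,\qquad\zeta=h^{-1}(\Gamma F),\qquad u=L^2\Gamma'(z-\zeta)+\tilde\mu(\zeta)-F .
\]
Since $\Gamma e=h(z)-h(\zeta)$, Lemma~\ref{lem:monotone} gives $\ip{\Gamma e}{z-\zeta}\ge\|z-\zeta\|^2$. In particular $\|z-\zeta\|\le\|\Gamma e\|$. Also $\tilde\mu(\zeta)-F$ differs from $e$ by at most $L\|z-\zeta\|$. Therefore
\begin{equation}\label{eq:test}
\ip{e}{u}\ge L^2\|z-\zeta\|^2+\|e\|^2-L\|e\|\|z-\zeta\|\ge\tfrac12\|e\|^2,\qquad\|u\|\le C\|e\| .
\end{equation}

We can write $u=L^2\Gamma'z-F+\beta(\Gamma F)$, where $\beta=\tilde\mu\circ h^{-1}-L^2\Gamma'h^{-1}$ is a $C^s$ map of $k$ variables. Cut $\beta$ off outside $[-b,b]^k$ and extend it with period $4b$. By Jackson's theorem, some trigonometric polynomial $\beta_J$, of degree at most $J$ in each variable, is uniformly within $CJ^{-s}$ of this extension. By Parseval's identity its coefficients have bounded $\ell_2$ norm.

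Replace $\beta$ by $\beta_J$ and set $z=f(x)$. This gives a function $u_J=U'\varphi(x,F)$ with
\[
\|u_J-u\|\le CJ^{-s},\qquad\|U\|_F^2\le CR^2J^k\le Cn^2 .
\]
Moreover $\Delta\le C(q+J^k)\log n$. By \eqref{eq:test} and Proposition~\ref{prop:forecast},
\[
\tfrac12\E\|e\|^2\le CJ^{-s}\,\E\|e\|+C\theta\Big(\E\|e\|^2+J^{-2s}+\frac1n\Big)+\frac{C(q+J^k)\log n}{\theta n}.
\]
Taking $\theta$ to be a small constant gives $\E\|e\|^2\le C(J^{-2s}+(q+J^k)\log n/n)\le Cr_n$. This proves part 1.

The condition imposed on $T_0$ in Lemma~\ref{lem:monotone} can be met with room to spare. So the same $T$ works on a $C^s$ neighborhood of $\mu^0$, on which $L$ and the $C^s$ norms of $\nu$ and of the periodic extension of $\beta$ remain bounded. This gives the stated uniformity.

\subsubsection{The Reduction and the Conditional Covariance}

By Proposition~\ref{prop:order}, $\mu^0$ has order $1$. Since $R^2\le q$, part 2 follows from part 1 and Theorem~\ref{thm:subspace}.

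For part 3, let $y_j$ and $\boldsymbol\varepsilon_j$ in $\R^n$ list the values of $\mu_j(f(X))$ and of $\varepsilon_j$ in the fresh sample. On $\B$ we have $\mu_j=g_j\circ\mu^0$, where $g_j$ is obtained by composing an extension of $\mu_j$ with $\nu$ and multiplying by a fixed cutoff. Thus $\|g_j\|_{\mathbb H}\le C$. On the event \eqref{eq:swap}, the identity \eqref{eq:ridge} gives $y_j'\mathbf My_j\le Cnr_n$ for all $j$. Hence $|y_j'\mathbf My_l|\le Cnr_n$ for all $j$ and $l$.

Now condition on the first sample, on the randomization and on all covariates. Then $\mathbf M$ is fixed and $0\preceq\mathbf M\preceq I$. Since $\gamma=r_n\ge2/n$,
\[
\tr\mathbf M\ge n-\frac{\tr\mathbf K}{n\gamma}=n-\frac1\gamma\ge\frac n2 .
\]
The variable $y_j'\mathbf M\boldsymbol\varepsilon_l$ is centered Gaussian with variance at most $Cn$. In an eigenbasis of $\mathbf M$, the variable $\boldsymbol\varepsilon_j'\mathbf M\boldsymbol\varepsilon_l$ is a sum of $n$ independent terms with bounded subexponential norms, and its mean is $\Sigma_{jl}\tr\mathbf M$. By Bernstein's inequality and a union bound, with probability at least $0.99$ all these variables are within $C\sqrt{n\log(2p)}$ of their means. Expanding
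\[
\hat\Sigma_{jl}=\frac{(y_j+\boldsymbol\varepsilon_j)'\mathbf M(y_l+\boldsymbol\varepsilon_l)}{\tr\mathbf M}
\]
completes the proof.\qed

\end{document}
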